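# Finite and Linear Convergence of Fixed-Point Shrinkage Iterations: A Sharp Worst-Case Bound and Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the fixed point shrinkage iteration for

$$\min \|x\|_1+\mu f(x),$$

where $f$ is convex with a Lipschitz gradient. Hale, Yin and Zhang showed that at most $R^2/\omega^2$ iterates have a nonzero inactive component, where $R$ is the initial error and $\omega=O(1/\mu)$ is a margin that can be arbitrarily small. They also proved asymptotic $q$-linear rates under nondegeneracy assumptions. We find the asymptotically optimal constant in their bound, and then show that the worst case is unstable. Suppose that $f\ge0$ and that its variables are rescaled by suitable independent random factors of spread $\sigma$. With any prescribed probability below one, the iteration is then $q$-linear from its first step. It also finds all signs of the solution in a number of steps that is nearly linear in $\mu/\sigma$, with no dependence on $\omega$. For least squares, we show that continuation gives a linear rate independent of $\mu$ and of the observations. For any full-row-rank matrix with randomly rescaled columns and Gaussian measurement noise, its iteration count is linear in $\log\mu$ and polynomial in the dimension, $1/\sigma$, the condition number and the signal-to-noise ratio. No sparsity or restricted isometry condition is used.

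**Keywords:** $\ell_1$ regularization, fixed point algorithm, finite convergence, $q$-linear convergence, continuation, smoothed analysis.

# 1 Introduction

Sparse models in signal processing and statistics are commonly fitted by solving

$$\min_{x\in\mathbb R^n}F(x):=\|x\|_1+\mu f(x),\tag{1}$$

where $f$ is a smooth convex loss and $\mu>0$. In compressed sensing, $f(x)=\frac12\|Ax-b\|^2$, and accurate measurements call for large $\mu$. The simplest method for (1) alternates a gradient step with shrinkage:

$$x^{k+1}=s_\nu(h(x^k)),\qquad h(x):=x-\tau g(x),\qquad \nu:=\tau/\mu.\tag{2}$$

Here $g=\nabla f$ and $(s_\nu(y))_i=\operatorname{sgn}(y_i)\max\{|y_i|-\nu,0\}$.

## 1.1 Finite and Linear Convergence

The gradient takes a single value $g^*$ on the solution set $X^*$. Following Hale, Yin and Zhang [10], define

$$L:=\{i:\mu|g_i^*|<1\},\qquad E:=\{i:\mu|g_i^*|=1\},\qquad \omega:=\min_{i\in L}\nu(1-\mu|g_i^*|),$$

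with $\omega:=\nu$ if $L$ is empty. Let $R:=\|x^0-x^*\|$ for a solution $x^*$. Theorem 4.1 of [10] says that (2) converges, and that the relations

$$x_i^k=0\quad\forall i\in L,\tag{3}$$

$$\operatorname{sgn}(h_i(x^k))=-\mu g_i^*\quad\forall i\in E\tag{4}$$

fail for at most $R^2/\omega^2$ and $R^2/\nu^2$ iterations, respectively. Theorems 4.3 and 4.4 of [10] add an asymptotic $q$-linear rate. They require either that the reduced Hessian $H_{EE}$ be nonsingular, or that its range be locally constant and $\operatorname{supp}(x^*)=E$ (strict complementarity).

Both counts grow at least like $\mu^2$. Moreover, neither $\omega$ nor the conditioning of $H_{EE}$ is controlled by the size of the data. The continuation method proposed in [10] to handle large $\mu$ was given no complexity bound there.

## 1.2 Our Approach and Main Results

We ask two questions. What is the true worst case in the finite convergence theorem? Can the margin and the nondegeneracy assumptions be removed for most problems near any given one?

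Theorem 3.1 answers the first. Let $\Lambda$ be a Lipschitz constant of $g$, and let $\theta=\tau\Lambda<2$. As $R/\omega\to\infty$, relation (3) fails at most $(\theta/4+o(1))R^2/\omega^2$ times, and this constant is optimal. We also bound the time of the last failure. Thus the order of the bound can be improved only by excluding some instances or by varying the parameters of the iteration.

Our principal results answer the second question, in the sense of smoothed analysis [19].

- **General convex losses (Theorem 3.2).** Take any nonnegative convex loss with a Lipschitz gradient, and rescale its variables at random as in Assumption 2. With probability $1-3p$, iteration (2) is $q$-linear from the first step. Started at zero, it finds every sign of the solution in $O(1+B/(p\sigma\nu))$ steps, up to logarithmic factors, where $B$ is the unperturbed optimal value. This order is optimal. The dimension enters only through the logarithms.
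- **Least squares with continuation (Theorems 5.1 and 5.2).** For every matrix, continuation with long enough stages makes the dependence on $\mu$ and $1/\omega$ logarithmic. Suppose also that the matrix has full row rank, its columns are rescaled at random, and the measurements carry Gaussian noise. Then, with probability $1-4p$, it suffices that the stage length be polynomial in $n$, $1/\sigma$, $1/p$, the condition number and the signal-to-noise ratio. The same rate holds for basis pursuit.

For Gaussian matrices no rescaling has to be added, because the column norms already supply it.

Our approach is to regard the solution as a function of the data. Rescaling a variable amounts to changing its weight in the $\ell_1$-norm, and the magnitude of that variable at the solution decreases with its weight. A bounded monotone function is rarely steep, and this yields quadratic growth of $F$. For least squares we vary one weight and one measurement together. The result is a monotone map of the plane whose Jacobian controls the inverse of the reduced Hessian.

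## 1.3 Several Related Results

The finite convergence theorem has been extended to Hilbert spaces [8] and, under nondegeneracy, to partly smooth regularizers [13]. For strongly convex $f$, the identification time is logarithmic in $1/\omega$ [18]. Linear convergence for least squares was studied further by Bredies and Lorenz [5]. Bolte *et al.* [4] obtained a global rate from Hoffman's bound, and [6] restricts such constants to the region visited by the iterates. Bello-Cruz, Li and Nghia [3] proved $q$-linear convergence under quadratic growth, which always holds for least squares. These rates involve growth constants that can be arbitrarily small, and a general convex loss need not give quadratic growth at all. Theorem 3.2 supplies an explicit growth constant.

Qualitative genericity is known. Strict complementarity holds for almost every linear perturbation of a convex problem [7], and generic quadratic growth follows from Alexandrov's theorem applied to the conjugate. For least squares see also [22]. Our contribution here is the quantitative bounds.

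The closest result on continuation is that of Xiao and Zhang [23], who obtain logarithmic dependence on $\mu$ for sparse signals under a restricted eigenvalue condition. Polynomial bounds under Gaussian perturbation of all matrix entries are known for the number of segments of the Lasso path [14] and for gradient methods in matrix games [2]. Xiong [24] treats a restarted primal-dual method on random linear programs. We know of no earlier smoothed bound for (2) or for its continuation. Our model leaves the directions of the columns arbitrary.

Several of our tools are borrowed. Random weights appear, for statistical purposes, in the randomized Lasso [15]. The proof of Theorem 3.1 adapts the kind of energy argument used for tight objective rates [21]. Lemma 4.3 uses the threshold argument of the isolation lemma [16]. The area estimate in Lemma 5.2 is a planar case of a known property of monotone maps [1]. Decreasing a parameter geometrically under a linear error bound is the idea behind Goffin's subgradient method [9].

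## 1.4 Notation and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A_E$ for the columns of $A$ indexed by $E$, and $A^\dagger$ for the pseudoinverse. The objective gap is $G(x):=F(x)-\min F$. The letter $C$ denotes absolute constants, and $C_\theta$ denotes constants depending only on $\theta$. Their values may change between occurrences.

Section 2 collects estimates for one step of (2). Section 3 states the results for fixed $\mu$, and Section 4 proves its two theorems. Section 5 treats continuation, and Section 6 concludes.

# 2 Optimality and One-Step Estimates

**Assumption 1.** *The function $f$ is convex, $g$ is $\Lambda$-Lipschitz, $X^*\neq\emptyset$, and $\theta:=\tau\Lambda\in(0,2)$.*

Under this assumption $h$ and $s_\nu$ are non-expansive. Fix $x^*\in X^*$. Since $-\mu g^*\in\partial\|x^*\|_1$,

$$|h_i(x^*)|=\nu+|x_i^*|\quad(i\in E),\qquad |h_i(x^*)|=\nu\mu|g_i^*|\le\nu-\omega\quad(i\in L).\tag{5}$$

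We have $\nu G=\varphi+\nu\psi$, where

$$\varphi(x):=\tau\big(f(x)-f(x^*)-\langle g^*,x-x^*\rangle\big),\qquad \psi(x):=\sum_i\big(|x_i|+\mu g_i^*x_i\big).$$

Both functions are convex, nonnegative and zero at $x^*$. Each term of $\psi$ is nonnegative.

The gradient of $\varphi$ is $\theta$-Lipschitz. Hence [17, Theorem 2.1.5] $\varphi$ satisfies the descent inequality

$$\varphi(x')\le\varphi(x)+\langle\nabla\varphi(x),x'-x\rangle+\tfrac\theta2\|x'-x\|^2,$$

its gradient is $1/\theta$-cocoercive, and, with $a=\nabla\varphi(x)$,

$$\frac{\|a\|^2}{2\theta}\le\varphi(x)\le\langle a,x-x^*\rangle-\frac{\|a\|^2}{2\theta}.\tag{6}$$

For the iterates, put

$$z^k:=x^k-x^*,\quad d^k:=x^k-x^{k+1},\quad a^k:=\nabla\varphi(x^k),\quad \Delta_k:=\nu G(x^k).$$

Then

$$c^k:=d^k-a^k=h(x^k)-x^{k+1}+\tau g^*\in\nu\,\partial\psi(x^{k+1}).\tag{7}$$

**Lemma 2.1.** *Under Assumption 1:*

*i.* $\langle d^k,z^{k+1}\rangle\ge\Delta_{k+1}+\frac1{2\theta}\|a^k\|^2-\frac\theta2\|d^k\|^2$.

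*ii.* $\|z^k\|^2-\|z^{k+1}\|^2\ge(2-\theta)\Delta_{k+1}$.

*iii.* $\Delta_k-\Delta_{k+1}\ge\|d^k\|^2-\frac1{2-\theta}\big(\|d^k\|^2-\|d^{k+1}\|^2\big)$.

*iv. The norms $\|d^k\|$ are non-increasing, and $\|d^k\|\le C_\theta R/k$ for $k\ge2$.*

*Proof.* i. By (6) and the descent inequality,

$$\langle a^k,z^{k+1}\rangle\ge\varphi(x^k)-\langle a^k,d^k\rangle+\frac{\|a^k\|^2}{2\theta}\ge\varphi(x^{k+1})-\frac\theta2\|d^k\|^2+\frac{\|a^k\|^2}{2\theta}.$$

Add $\langle c^k,z^{k+1}\rangle\ge\nu\psi(x^{k+1})$, which follows from (7).

ii. Part i gives

$$\|z^k\|^2-\|z^{k+1}\|^2\ge2\Delta_{k+1}+\|a^k\|^2/\theta+(1-\theta)\|d^k\|^2,\tag{8}$$

which suffices when $\theta\le1$. Squaring $z^{k+1}+c^k=z^k-a^k$ and using cocoercivity gives

$$\|z^k\|^2-\|z^{k+1}\|^2\ge(2/\theta-1)\|a^k\|^2+\|c^k\|^2\ge(1-\theta/2)\|d^k\|^2.$$

When $\theta>1$, we use this to eliminate $\|d^k\|^2$ from (8). The resulting lower bound is $2(2-\theta)\Delta_{k+1}/\theta\ge(2-\theta)\Delta_{k+1}$.

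iii. Let $e=a^k-a^{k+1}$. Since $d^k-e\in\nu\,\partial G(x^{k+1})$, we have $\Delta_k-\Delta_{k+1}\ge\|d^k\|^2-\langle e,d^k\rangle$. Non-expansiveness of $s_\nu$ and cocoercivity give

$$\|d^{k+1}\|^2\le\|d^k-e\|^2\le\|d^k\|^2-(2-\theta)\langle e,d^k\rangle.$$

This proves iii and the monotonicity in iv.

iv. The descent inequality and (7) give $\Delta_k-\Delta_{k+1}\ge(1-\theta/2)\|d^k\|^2$. Together with ii, this yields

$$(1-\theta/2)\,k\,\|d^{2k}\|^2\le\Delta_k\le\frac{R^2}{(2-\theta)k}.\qquad\square$$

**Remark.** The inequalities (6) follow from convexity and the descent inequality at the points $x-a/\theta$ and $x^*+a/\theta$. Neither point is farther from $x^*$ than $x$ is. Lemma 2.1 and Theorem 3.1 therefore also hold under the assumption of [10], that $0\preceq\nabla^2f\preceq\Lambda I$ on a ball centered at $x^*$ and containing $x^0$.

# 3 Convergence Analysis

## 3.1 Finite Convergence in the Worst Case

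**Theorem 3.1** (The worst case). *Fix $\theta\in(0,2)$ and let Assumption 1 hold. Suppose that (3) fails for $N\ge1$ iterations, the last of which is $T$. Then*

$$3T+N\le(\theta+o(1))\,R^2/\omega^2\tag{9}$$

*as $R/\omega\to\infty$, uniformly in $n$, $f$, $\mu$ and $x^0$. In particular,*

$$N\le\Big(\frac\theta4+o(1)\Big)\frac{R^2}{\omega^2},\qquad T\le\Big(\frac\theta3+o(1)\Big)\frac{R^2}{\omega^2}.$$

*The constant $\theta/4$ cannot be reduced, even for convex quadratics in two variables. The same upper bounds hold for (4), with $\nu$ in place of $\omega$.*

The proof is given in Section 4.1.

## 3.2 Linear Convergence of Randomly Scaled Problems

We now rescale the variables by $D=\operatorname{diag}(1/w_1,\dots,1/w_n)$.

**Assumption 2.** *Let $p\in(0,1)$ and $\sigma\in(0,1/12]$. The $w_i$ are independent positive random variables with densities $\rho_i$. There is an interval $J\subset[1/2,2]$ such that $\operatorname{Prob}(w\notin J^n)\le p$ and*

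$$\rho_i(t)\le2\rho_i(t')\qquad\text{whenever }t\in J\text{ and }t-3\sigma\le t'\le t.\tag{10}$$

Integrating (10) over $t'$ shows that $\rho_i\le1/\sigma$ on $J$.

A basic example is $w_i=\xi_i^{12\sigma}$, where the $\xi_i$ are independent and uniform on $(0,1)$, and $12\sigma\le1/\log_2(2n/p)$. Here $J=[1/2,1]$, and (10) follows from $(1-6\sigma)^{1/(12\sigma)}\ge1/2$. In this example $D\to I$ as $\sigma\to0$.

**Theorem 3.2** (The general case). *Let $f_0\ge0$ be convex with a Lipschitz gradient. Fix $\mu>0$, and put $B:=\min_u\{\|u\|_1+\mu f_0(u)\}$. Let $f(x)=f_0(Dx)$, where $D$ satisfies Assumption 2.*

*With probability at least $1-3p$, problem (1) has a unique solution $x^*$, $\operatorname{supp}(x^*)=E$, and the following statements hold for every $x^0\ne x^*$ and every $\tau$ allowed by Assumption 1. Put*

$$K:=5R+\frac{CB\log(2n)}{p\sigma}.$$

*i. For all $k\ge0$,*

$$\|x^{k+1}-x^*\|\le\Big(1+\frac{(2-\theta)\nu}{K}\Big)^{-1/2}\|x^k-x^*\|.$$

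*ii. We have $\operatorname{sgn}(x^k)=\operatorname{sgn}(x^*)$, as well as (3) and (4), whenever*

$$k>1+2\Big(1+\frac K{(2-\theta)\nu}\Big)\log\Big(1+\frac{16nR}{p\sigma\nu}\Big).$$

The proof occupies Section 4.2. For $x^0=0$ and $w\in J^n$, we have $R\le\min F\le2B$.

For Gaussian matrices the theorem applies to the problem as it stands.

**Corollary 3.1.** *Let $A\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries, with $m\ge32\log(2n/p)$. Let $f(x)=\phi(Ax)$, where $\phi\ge0$ is a fixed convex function with a Lipschitz gradient. Then the conclusions of Theorem 3.2 hold with $B=2\min F$ and $1/\sigma=C\sqrt{m\log(2n/p)}$.*

*Proof.* Write $A=A_0D$, where $A_0$ has unit columns. The matrices $A_0$ and $D$ are independent, and we condition on $A_0$.

Put $\delta=(8\log(2n/p)/m)^{1/2}\le1/2$ and $J=\{t>0:|t^{-2}-1|\le\delta\}$. The standard bound $\operatorname{Prob}(|\chi_m^2/m-1|>\delta)\le2e^{-m\delta^2/8}$ gives $\operatorname{Prob}(w\notin J^n)\le p$.

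The density of $w_i$ is proportional to $t^{-m-1}e^{-m/(2t^2)}$. Its logarithmic derivative is at most $(m/t)(t^{-2}-1)$, which is at most $Cm\delta$ within distance $\delta/4$ of $J$. Hence (10) holds when $\sigma$ is a small absolute multiple of $1/(m\delta)$. Finally, $B\le2\min F$ when $w\in J^n$. □

The next proposition shows that the factor $B/(p\sigma\nu)$ in Theorem 3.2 is necessary.

**Proposition 3.1.** *Let $f_0(u)=\frac12(u_1+u_2-\beta)^2$ with $\mu\beta\ge8$. Take $w_i=\xi_i^{12\sigma}$ with $\sigma\le1/12$, $x^0=0$, and $\tau=1/\|\nabla^2f\|$. For $p\le1/4$, with probability at least $p$, relation (3) fails for all $1\le k\le B/(1536\,p\sigma\nu)$.*

*Proof.* Put $v=(1/w_1,1/w_2)$. With probability $2p-4p^2\ge p$, both $\xi_i$ lie in $[1/2,1]$ and $0<|\xi_1-\xi_2|\le2p$. Then $v\in[1,2]^2$ and $0<|v_1-v_2|\le96p\sigma$. Since $g^*$ is a multiple of $v$, the set $L$ is nonempty.

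Let $\Pi$ be the orthogonal projection onto $v^\perp$, so that $h(x)=\beta v/\|v\|^2+\Pi x$. As long as $x^1,\dots,x^k$ are positive,

$$h(x^k)=\beta v/\|v\|^2-k\nu\,\Pi\mathbf 1,\qquad\|\Pi\mathbf 1\|\le|v_1-v_2|.$$

Both components of the first term are at least $\beta/8$, and $\nu\le\beta/16$. So $x^{k+1}$ is positive whenever $96p\sigma\nu k<\beta/16$. It remains to note that $B\le\beta$. □

## 3.3 Discussion

Theorem 3.2 needs no Hessian and no growth condition. It covers, for instance, Huber and squared hinge losses, and losses that are flat to infinite order along some directions. Corollary 3.1 is a quantitative form, for a fixed loss, of the expectation in [10, Section 4.3] that random matrices give strict complementarity.

The proof of Proposition 3.1 also shows that the cost of (2) can be proportional to $\mu$ for a fixed matrix with two columns. Section 5 shows that continuation removes this obstacle.

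# 4 Proofs of Convergence Results

## 4.1 Proof of Theorem 3.1

The vector $h(x^k)-x^{k+1}$ is the projection of $h(x^k)$ onto $[-\nu,\nu]^n$. By (7), failure of (3) at iteration $k+1$ implies $\|c^k\|\ge\omega$. Likewise, failure of (4) at iteration $k$ implies $\|c^k\|\ge\nu$.

Shifting an index or a count by one does not affect (9). So let $\eta>0$, let $T$ be any index with $\|c^T\|\ge\eta$, and let $N$ count the indices $k\le T$ with $\|c^k\|\ge\eta$. It suffices to prove (9) with $\eta$ in place of $\omega$.

We may assume $T\ge\theta R^2/(5\eta^2)$, since otherwise the claim follows from $N\le T+1$. Thus $T\to\infty$ and $R=O(\eta\sqrt T)$. Put $t=\lceil T^{2/3}\rceil$ and $T'=T-t$. Part iv of Lemma 2.1 gives

$$\|d^k\|=o(\eta)\quad\text{uniformly for }k\ge t.$$

Hence $\|a^k\|\ge(1-o(1))\eta$ at every counted index $k\ge t$. The same bound holds for $a^{T+1}$, because $\|a^{T+1}-a^T\|\le\theta\|d^T\|$.

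For $t\le k\le T$, summing part iii of Lemma 2.1 gives

$$\Delta_{k+1}\ge\Delta_{T+1}+(T-k)\|d^T\|^2-o(\eta^2).$$

Insert this in (8) and sum over $t\le k\le T$. Only $o(T)$ counted indices precede $t$, so

$$R^2\ge\|z^{T+1}\|^2+T'^2\|d^T\|^2+2T'\Delta_{T+1}+N\eta^2/\theta-o(T\eta^2).$$

The first two terms add up to at least $2T'\langle d^T,z^{T+1}\rangle$. By (6) and part i of Lemma 2.1,

$$\Delta_{T+1}\ge(1-o(1))\frac{\eta^2}{2\theta},\qquad\langle d^T,z^{T+1}\rangle\ge(1-o(1))\frac{\eta^2}{\theta}.$$

Therefore $\theta R^2/\eta^2\ge(3-o(1))T+N$, which proves (9).

For sharpness, take $\tau=\mu=1$ and

$$f(x)=\frac{\theta}{2(1+\epsilon^2)}\big(\epsilon(x_2-1)-x_1\big)^2-x_2.$$

Then $\Lambda=\theta$, $x^*=(0,1)$, $L=\{1\}$ and $\omega=1$. On the line $\epsilon(x_2-1)-x_1=1/\theta$,

$$h(x)-\mathbf 1=x-\frac{\epsilon}{1+\epsilon^2}(\epsilon,1),$$

and this point lies on the same line. Start at $x^0=(1/\theta,\,1+2/(\theta\epsilon))$. The iterates follow the line and satisfy $x_1^k>0$ for all $k\le1/(\theta\epsilon^2)$. Since $R^2=(4\epsilon^{-2}+1)/\theta^2$, we get $N\ge(\theta/4-o(1))R^2$ as $\epsilon\to0$. □

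## 4.2 Proof of Theorem 3.2

In the variables $u=Dx$, problem (1) becomes

$$V(w):=\min_u\Phi_w(u),\qquad\Phi_w(u):=\sum_iw_i|u_i|+\mu f_0(u).$$

The minimum is attained for all positive $w$. The function $V$ is concave and non-decreasing. Let $U_i(w)\ge0$ be its right derivative with respect to $w_i$.

For any minimizer $u^*$, the vector $|u^*|$ is a supergradient of $V$, so $U_i\le|u_i^*|$. For $w\in[1/4,2]^n$ we have $\frac14\|u^*\|_1\le V(w)\le2B$, and hence

$$\sum_iU_i(w)\le8B.\tag{11}$$

With the other weights fixed, $U_i$ is a non-increasing function of $w_i$. Displaying only this argument, define

$$M_i(w):=\sup_{0<r\le\sigma}\frac{U_i(w_i-r)-U_i(w_i+r)}{r}.$$

Monotone functions are differentiable almost everywhere, so $M_i$ is finite for almost every $w\in[1/2,2]^n$.

The first lemma turns bounds on the $M_i$ into growth of $F$.

**Lemma 4.1.** *Let $w\in[1/2,2]^n$, and suppose that all $M_i$ are finite. Then the solution $x^*$ is unique, and for every $x$,*

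$$\|x-x^*\|^2\le\max\Big\{8\sum_iM_i+\frac{30B}\sigma,\ 5\|x-x^*\|\Big\}\,G(x).\tag{12}$$

*Proof.* Let $x^*$ be any solution. Put $z=x-x^*$, $u=Dx$ and $G=G(x)$. For $0<r\le\sigma$, integrating $U_i$ gives

$$\Phi_w(u)\pm r|u_i|\ge V(w\pm re_i)\ge V(w)\pm rU_i(w)-M_ir^2/2.$$

Thus $\big||u_i|-U_i\big|\le G/r+M_ir/2$. Taking the infimum over $r$ yields

$$\big||u_i|-U_i\big|\le\sqrt{2M_iG}+G/\sigma.$$

In particular, $|x_i^*|=w_iU_i$. If $x_ix_i^*<0$, then $2|x_i|\le\psi(x)\le G$. So in all cases

$$|z_i|\le\big||x_i|-|x_i^*|\big|+G\le\sqrt{8M_iG}+3G/\sigma.\tag{13}$$

This proves uniqueness.

Since $f\ge0$, we also have $\|z\|_1\le F(x)+F(x^*)\le G+4B$. If $G>B$, then $\|z\|\le5G$ and (12) holds. Otherwise, multiply (13) by $|z_i|$ and sum:

$$\|z\|^2\le\|z\|\Big(8G\sum_iM_i\Big)^{1/2}+\frac{15BG}\sigma\le\frac12\|z\|^2+4G\sum_iM_i+\frac{15BG}\sigma.$$

This again gives (12). □

**Lemma 4.2.** *Under Assumption 2, for a suitable absolute constant $C$,*

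$$\operatorname{Prob}\Big(w\in J^n,\ \sum_iM_i>\frac{CB\log(2n)}{p\sigma}\Big)\le p.$$

*Proof.* Fix all weights except $w_i$. Tile the line by intervals $I=[t_0,t_0+\sigma)$, and consider one that meets $J$. The measure $-dU_i$ has mass at most $U_i(t_0-\sigma)$ on $(t_0-\sigma,t_0+2\sigma]$. The Hardy–Littlewood maximal inequality for measures on the line therefore gives, for $\lambda>0$,

$$\big|\{w_i\in I:M_i>\lambda\}\big|\le C\,U_i(t_0-\sigma)/\lambda.$$

On the shifted interval $I-2\sigma$ we have $U_i\ge U_i(t_0-\sigma)$. By (10), we also have $\rho_i\ge\frac12\sup_{I\cap J}\rho_i$ there. Hence

$$\int_{I\cap J\cap\{M_i>\lambda\}}\rho_i\le\frac C{\sigma\lambda}\int_{I-2\sigma}U_i\,\rho_i.$$

The shifted intervals are disjoint and lie in $[1/4,2]$. Sum over them, and integrate the other weights over $J^{n-1}$. Let $Z_i$ equal $M_i$ on $\{w\in J^n\}$ and zero elsewhere. We obtain

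$$\operatorname{Prob}(Z_i>\lambda)\le\frac{\alpha_i}\lambda,\qquad\alpha_i:=\frac C\sigma\,\mathbb E\big[U_i;\ w\in[1/4,2]^n\big].$$

By (11), $\alpha:=\sum_i\alpha_i\le CB/\sigma$.

We add these tail bounds by truncation, as in [20]. The probability that some $Z_i$ exceeds $\lambda$ is at most $\alpha/\lambda$. The terms with $Z_i\le\lambda/(2n)$ contribute at most $\lambda/2$ to the sum. For the remaining terms,

$$\mathbb E\big[Z_i;\ \lambda/(2n)<Z_i\le\lambda\big]\le\alpha_i(1+\log2n).$$

Markov's inequality now gives $\operatorname{Prob}(\sum_iZ_i>\lambda)\le(3+2\log2n)\,\alpha/\lambda$, which proves the lemma. □

The last lemma separates the components of $h(x^*)$ from the shrinkage threshold.

**Lemma 4.3.** *For each $i$ there is a number $\hat w_i$, depending continuously on the other weights and not on $w_i$, with the following property. For $w\in[1/2,2]^n$, every solution satisfies*

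$$\big||h_i(x^*)|-\nu\big|\ge\frac\nu8\,|w_i-\hat w_i|.\tag{14}$$

*In particular, $\operatorname{supp}(x^*)=E$ if $w_i\ne\hat w_i$ for all $i$.*

*Proof.* Let $\hat u$ minimize $\Phi_w$ subject to $u_i=0$. This problem does not involve $w_i$. Set $\hat w_i=\mu|\partial_if_0(\hat u)|$.

For two such minimizers, the optimality conditions give $\langle\nabla f_0(\hat u)-\nabla f_0(\hat u'),\hat u-\hat u'\rangle\le0$. By cocoercivity their gradients agree, so $\hat w_i$ is well defined. It is continuous because the minimizers are locally bounded and their limits are minimizers.

Put $\hat x=D^{-1}\hat u$, so that $\mu|g_i(\hat x)|=\hat w_i/w_i$. If $w_i>\hat w_i$, then $\hat x$ solves (1) and $i\in L$. In this case (5) gives $\nu-|h_i(x^*)|=\nu(w_i-\hat w_i)/w_i$.

If $w_i<\hat w_i$, put $\delta=\hat w_i/w_i-1$. A step from $\hat x$ along the $i$th coordinate shows that

$$\min F\le F(\hat x)-\frac{\delta^2}{2\mu\Lambda}.$$

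Convexity and the optimality of the other coordinates of $\hat x$ give $F(x)\ge F(\hat x)-\delta|x_i|$ for all $x$. Hence $|x_i^*|\ge\delta/(2\mu\Lambda)\ge\nu\delta/4$, and (5) yields (14).

Finally, an index $i\in E$ with $x_i^*=0$ would have $|h_i(x^*)|=\nu$. □

**Proof of Theorem 3.2**

Since $\rho_i\le1/\sigma$ on $J$,

$$\operatorname{Prob}\Big(w\in J^n,\ \min_i|w_i-\hat w_i|<\frac{p\sigma}{2n}\Big)\le p.$$

Exclude this event, the event of Lemma 4.2, and the event $w\notin J^n$. What remains has probability at least $1-3p$, and does not depend on $x^0$ or $\tau$. Lemmas 4.1 and 4.3 give uniqueness and strict complementarity.

Because $\|z^{k+1}\|\le R$, inequality (12) gives $\|z^{k+1}\|^2\le K\,G(x^{k+1})$. Part ii of Lemma 2.1 then proves statement i.

By (14), each $|h_i(x^*)|$ differs from $\nu$ by at least $\eta:=\nu p\sigma/(16n)$. For $k$ as in statement ii, statement i and the inequality $\log(1+t)\ge t/(1+t)$ give $\|z^{k-1}\|<\eta$. Therefore $h(x^{k-1})$ and $h(x^k)$ are both at distance less than $\eta$ from $h(x^*)$. The first fact gives $\operatorname{sgn}(x^k)=\operatorname{sgn}(x^*)$, and hence (3). The second gives (4). □

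# 5 A Continuation Method

In this section $f(x)=\frac12\|Ax-b\|^2$ and $\tau=\theta/\|A\|^2$, with $\theta\in(0,2)$. Let $\mu_0:=1/\|A^\top b\|_\infty$. Given the target value $\mu$ and a stage length $P$, we run

$$x^0=0,\qquad\mu_k=\min\{\mu,\,4^{\lfloor k/P\rfloor}\mu_0\},\qquad\nu_k=\tau/\mu_k,\qquad x^{k+1}=s_{\nu_k}(h(x^k)).\tag{15}$$

This is the continuation method of [10] with its default multiplier four, started at zero and given a fixed number of steps per stage. The symbols $X^*$, $E$, $\nu$, $\omega$ and $\psi$ refer to the target problem. If $\mu\le\mu_0$, then zero is a solution and the iterates stay there. The bounds below concern the case $\mu>\mu_0$.

## 5.1 Arbitrary Data

Let $\kappa$ be the ratio of the largest to the smallest positive singular value of $A$. Recall that $Ax^*$ is the same for all solutions. Let $\Theta$ be the least constant, not below one, such that

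$$\operatorname{dist}(x,X^*)\le\Theta\Big(\psi(x)+\frac{\|A(x-x^*)\|}{\|A\|}\Big)\quad\text{for all }x.\tag{16}$$

**Theorem 5.1** (The quadratic case). *There is a constant $C_\theta$ such that, if $P\ge C_\theta n\kappa^2\Theta^2$, the iterates (15) satisfy*

$$\operatorname{dist}(x^k,X^*)\le C_\theta\,n\kappa^2\Theta\,\nu_0\,4^{-k/P}\quad\text{for all }k.$$

*Relations (3) and (4) hold for all $k>1+P\log_4(C_\theta n\kappa^2\Theta\nu_0/\omega)$. Moreover, $\Theta$ is bounded in terms of $A$ alone, so a single $P$ serves for all $b$ and $\mu$.*

For the proofs in this subsection we normalize $\|A\|=1$, so that $\tau=\theta$, and replace $b$ by its projection onto the range of $A$. With $\mu$ rescaled accordingly, the iterates do not change. Put $Y:=\sqrt n\,\kappa$ and $y:=\mu(b-Ax^*)$. Since $\|A^\top y\|_\infty\le1$, we have $\|y\|\le Y$.

**Lemma 5.1.** *The constant $\Theta$ is bounded in terms of $A$ alone. If $A_E$ has full column rank and $\gamma:=\|A\|^2\|A_E^\dagger\|^2$, then $\Theta\le2\sqrt\gamma\,\nu/\omega$.*

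The number $\gamma$ is the reduced condition number that governs the rate in [10, Theorem 4.3].

*Proof.* As in [4], describe $X^*$ by the linear system

$$Ax=Ax^*,\qquad s^\top x\le\|x^*\|_1\quad\forall s\in\{\pm1\}^n.$$

Hoffman's theorem [11] bounds the distance to the solution set of a feasible linear system by a multiple of the residual, with a multiplier that does not depend on the right-hand side. Since

$$\|x\|_1-\|x^*\|_1=\psi(x)+\langle y,A(x-x^*)\rangle\le\psi(x)+Y\|A(x-x^*)\|,$$

the first claim follows.

For the second, put $z=x-x^*$. Then $\|z_L\|\le(\nu/\omega)\psi(x)$ and $\|z_E\|\le\sqrt\gamma\,(\|Az\|+\|z_L\|)$. Add these bounds and use $\gamma\ge1$ and $\nu\ge\omega$. □

**Proof of Theorem 5.1**

Put $\delta_k=\operatorname{dist}(x^k,X^*)$ and $\lambda_k=\nu_04^{-k/P}$. Then $\nu_k\ge\lambda_k$ and $0\le\nu_k-\nu\le4\lambda_k$.

Fix $k$, and let $x^*$ be the solution nearest to $x^k$. Write $z=x^k-x^*$ and $z^+=x^{k+1}-x^*$. Step (15) takes the form

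$$z^++c=z-A^\top r,\qquad r=\theta Az+e,\qquad e=(\nu_k-\nu)y,$$

where $c\in\nu_k\,\partial\psi(x^{k+1})$ and $\|e\|\le4Y\lambda_k$. Squaring, and using $\langle c,z^+\rangle\ge\nu_k\psi(x^{k+1})$, we obtain

$$\|z^+\|^2+\|c\|^2+2\nu_k\psi(x^{k+1})\le\|z\|^2-\Big(\frac2\theta-1\Big)\|r\|^2+\frac2\theta\langle e,r\rangle.$$

The last term is at most $\frac12(2/\theta-1)\|r\|^2+C_\theta\|e\|^2$. Also $Az^+=(r-e)/\theta-AA^\top r-Ac$, so

$$\lambda_k\|Az^+\|\le\lambda_k^2+\|Az^+\|^2\le\lambda_k^2+C_\theta\big(\|r\|^2+\|e\|^2+\|c\|^2\big).$$

Combining these inequalities with (16) gives

$$\delta_{k+1}^2+\frac{c_1}\Theta\lambda_k\delta_{k+1}\le\delta_k^2+c_2Y^2\lambda_k^2,\tag{17}$$

where $c_1,c_2>0$ depend only on $\theta$. We enlarge $c_2$ so that $M:=4c_2Y^2\Theta/c_1$ is at least $\max\{4,\,2\Theta Y/\theta\}$.

We claim that $\delta_k\le M\lambda_k$ for all $k$ if $P\ge\max\{2,\,3M^2/(c_2Y^2)\}$. Since $\psi(0)=0$ and $\|Ax^*-b\|\le\|b\|\le Y/\mu_0$, inequality (16) gives $\delta_0\le2\Theta Y\nu_0/\theta\le M\lambda_0$.

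Suppose that $\delta_k\le M\lambda_k$ but $\delta_{k+1}>M\lambda_{k+1}$. Since $\lambda_{k+1}\ge\lambda_k/2$, inequality (17) implies

$$c_2Y^2<M^2(1-4^{-2/P})\le3M^2/P,$$

a contradiction. This proves the claim, and with it the distance bound.

Once $M\lambda_k<\omega$, we have $4\lambda_k<\nu$, so $\nu_k=\nu$. We also have $\delta_k<\omega$. By (5) and the non-expansiveness of $h$, relation (4) holds at iteration $k$ and relation (3) holds at iteration $k+1$. The last assertion of the theorem is part of Lemma 5.1. □

## 5.2 Randomly Scaled Columns and Noisy Measurements

Hoffman constants can be arbitrarily large even when $n$ is fixed and $\kappa=1$. We now show that $\Theta$ is polynomially bounded for most nearby instances.

**Theorem 5.2** (Smoothed complexity). *Let $A_0\in\mathbb R^{m\times n}$ have rank $m$ and condition number $\kappa_0$, and let $x_s\in\mathbb R^n$ be arbitrary. Let $D$ satisfy Assumption 2, and let*

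$$A=A_0D,\qquad b=Ax_s+\epsilon,$$

*where $\epsilon\sim N(0,\sigma_b^2I)$ is independent of $D$ and $\sigma_b>0$. Put*

$$S:=1+\frac{\|A_0\|\|x_s\|}{\sigma_b},\qquad Q:=\frac{n\kappa_0S}{p\sigma}.$$

*Fix $\mu<\infty$ and $P\ge C_\theta Q^7$. With probability at least $1-4p$:*

*i. The solution $x^*$ is unique, $\operatorname{supp}(x^*)=E$, $\gamma\le CQ^4$ and $\omega\ge\nu/(16Q)$.*

*ii. The iterates (15) satisfy $\|x^k-x^*\|\le C_\theta Q^7\nu_0\,4^{-k/P}$ for all $k$.*

*iii. $\operatorname{sgn}(x^k)=\operatorname{sgn}(x^*)$ for all $k\ge P\log_4(C_\theta Q^8\mu/\mu_0)$.*

*If $\mu=\infty$, then with probability at least $1-4p$ statement ii holds for a solution $x^*$ of the basis pursuit problem $\min\{\|x\|_1:Ax=b\}$.*

By the proof of Corollary 3.1, the theorem applies to Gaussian $A$ with $m\le n$ and $m\ge32\log(2n/p)$, conditionally on the directions of the columns. It also applies when $A_0$ is any partial DCT matrix, for which $\kappa_0=1$.

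For the proof we normalize $\|A_0\|=1$, and first bound the joint density $\pi$ of $(w,b)$. As $w_i$ ranges over $[1/2,2]$, the mean $A_0Dx_s$ moves on a segment of length $l\le\frac32\|x_s\|$. Consider the supremum of the $N(\cdot\,,\sigma_b^2I)$ densities centered on such a segment. Taking one coordinate along the segment shows that its integral is $1+l/(\sqrt{2\pi}\sigma_b)\le S$. The bound $S$ remains valid after deleting the coordinate $b_j$, whose density is at most $1/\sigma_b$. Thus, for $w_i\in J$,

$$\pi\le\frac{\pi_i}{\sigma},\qquad\pi\le\frac{\pi_{ij}}{\sigma\sigma_b}.\tag{18}$$

Here $\pi_i$ does not depend on $w_i$, and $\pi_{ij}$ does not depend on $(w_i,b_j)$. Each has integral at most $S$ over its own variables.

The next estimate is uniform in $\mu$.

**Lemma 5.2.** *Let $W:=((A_0)_E)^\dagger$, with $W=0$ if $E$ is empty. For every $\mu<\infty$ and $\beta>0$,*

$$\mathbb E\big[\|W\|_F^2;\ w\in J^n,\ \|b\|\le\beta\big]\le\frac{16\,mn^2\kappa_0^2\,\beta S}{\sigma\sigma_b}.$$

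*Proof.* Let $\mathcal O$ be the set of $(w,b)$ for which the solution is unique and strictly complementary. By Lemmas 4.1 and 4.3, applied for each $b$, it contains almost every point of $[1/2,2]^n\times\mathbb R^m$.

On $\mathcal O$ the matrix $A_E$ has full column rank. Indeed, a small move from $x^*$ along a null vector of $A_E$ would change neither $Ax$ nor $\psi$, and would give another solution.

Put $u=Dx^*$, $s=\operatorname{sgn}(u)$ and $y=\mu(b-A_0u)$. The optimality conditions read

$$|(A_0^\top y)_l|\le w_l,\qquad(A_0^\top y)_l\,u_l=w_l|u_l|\qquad(l=1,\dots,n).\tag{19}$$

They give

$$u_E=Wb-\mu^{-1}WW^\top(s_lw_l)_{l\in E}.\tag{20}$$

By strict complementarity, (20) remains the solution, with the same $E$ and $s$, for all nearby data. So $\mathcal O$ is open, and $(|u|,y)$ is locally affine on it.

Fix $i$, $j$ and all data except $\zeta=(w_i,b_j)$. Define

$$\Psi(\zeta):=(-|u_i|,\ y_j).$$

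For two data sets, (19) implies

$$\langle y-y',b-b'\rangle\ge\langle A_0^\top(y-y'),u-u'\rangle\ge\sum_l(w_l-w_l')(|u_l|-|u_l'|).$$

Hence $\Psi$ is monotone: $\langle\Psi(\zeta)-\Psi(\zeta'),\zeta-\zeta'\rangle\ge0$. When $i\in E$, formula (20) shows that its Jacobian is

$$\Psi'=\begin{pmatrix}\mu^{-1}(WW^\top)_{ii}&-s_iW_{ij}\\ s_iW_{ij}&\mu\,(I-(A_0)_EW)_{jj}\end{pmatrix}.$$

The diagonal entries are nonnegative, so $\det\Psi'\ge W_{ij}^2$.

We claim that $\Psi$ is injective on the open subset of this slice of $\mathcal O$ where $i\in E$ and $W_{ij}\ne0$. Suppose $\Psi(\zeta)=\Psi(\zeta')$ there. Monotonicity gives $\langle\Psi'(\zeta)v,\ \zeta+v-\zeta'\rangle\ge0$ for all small $v$. Thus $\Psi'(\zeta)^\top(\zeta-\zeta')=0$, and so $\zeta=\zeta'$.

Now let $w\in J^n$ and $\|b\|\le\beta$. Comparing objective values at $u$ and $A_0^\dagger b$ gives $|u_i|\le4\sqrt n\,\kappa_0\beta$. By (19), $|y_j|\le2\sqrt n\,\kappa_0$. These points are therefore mapped into a rectangle of area $16n\kappa_0^2\beta$. Set $W_{ij}=0$ for $i\notin E$. By the change of variables formula, the integral over these points satisfies

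$$\iint W_{ij}^2\,dw_i\,db_j\le16n\kappa_0^2\beta.$$

Apply the second bound in (18), integrate over the remaining data, and sum over the $mn$ pairs $(i,j)$. □

**Proof of Theorem 5.2**

Take $\beta=2S\sigma_b\sqrt{m/p}$. We exclude a null set and four events, each of probability at most $p$.

1. $w\notin J^n$.
2. $\|\epsilon\|>\sigma_b\sqrt{m/p}$, whose probability is bounded by Markov's inequality. Outside the first two events, $\|b\|\le\beta$.
3. $w\in J^n$, and $|w_i-\hat w_i|<p\sigma/(2nS)$ for some $i$. Here $\hat w_i$ is the threshold of Lemma 4.3 for $f_0(u)=\frac12\|A_0u-b\|^2$. It depends only on $b$ and the other weights, so the first bound in (18) applies.
4. $w\in J^n$, $\|b\|\le\beta$, and $\|W\|_F^2$ exceeds $1/p$ times the bound in Lemma 5.2.

Outside these events, $\|A\|\le2$, $\|A_E^\dagger\|\le2\|W\|$ and $\kappa\le4\kappa_0$. Using $m\le n$ and (14), we get

$$\gamma\le\frac{Cn^{7/2}\kappa_0^2S^2}{\sigma p^{3/2}},\qquad\min_i\big||h_i(x^*)|-\nu\big|\ge\frac{\nu p\sigma}{16nS}.\tag{21}$$

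Together with (5) and the first paragraph of the proof of Lemma 5.2, this proves i. Lemma 5.1 now gives

$$n\kappa^2\Theta^2\le Cn^{13/2}\kappa_0^4S^4\sigma^{-3}p^{-7/2}\le CQ^7,$$

so ii follows from Theorem 5.1. For $k$ as in iii, we have $\nu_{k-1}=\nu$ and $\|x^{k-1}-x^*\|<\nu/(16Q)$. The second bound in (21) then gives iii.

Finally, consider the target values $\mu=1,2,\dots$. By Fatou's lemma, with probability at least $1-4p$ statement ii holds for infinitely many of them. The corresponding solutions satisfy

$$\|x^*\|_1+\frac\mu2\|Ax^*-b\|^2\le\min\{\|x\|_1:Ax=b\},$$

so a subsequence converges to a basis pursuit solution. For fixed $k$, the iterate $x^k$ does not depend on the target once the target is large enough. Passing to the limit in ii proves the last assertion. □

# 6 Conclusions

The finite convergence bound of [10] has the right order in the worst case, and its optimal asymptotic constant is $\tau\Lambda/4$. For every nonnegative convex loss with a Lipschitz gradient, a small random rescaling removes that worst case with any prescribed probability below one. The margin drops out, the count becomes nearly linear in $\mu$, and the convergence is globally $q$-linear. For least squares, continuation reduces the dependence on $\mu$ to a logarithm. Under the perturbations of Theorem 5.2, the remaining factors are polynomial.

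The probabilistic results hold for each fixed $\mu$, and they make no claim about an individual unperturbed instance. We have not tried to optimize the exponent in Theorem 5.2, and we do not know whether the constant $\theta/3$ in Theorem 3.1 is sharp. It would also be useful to analyze the adaptive stopping test of [10] in place of a fixed stage length.

## References

[1] G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift*, 230, 1999.

[2] I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. *Advances in Neural Information Processing Systems*, 2024.

[3] J. Y. Bello-Cruz, G. Li, and T. T. A. Nghia. On the Q-linear convergence of forward-backward splitting method and uniqueness of optimal solution to Lasso. arXiv:1806.06333, 2018.

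[4] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165, 2017.

[5] K. Bredies and D. A. Lorenz. Linear convergence of iterative soft-thresholding. *Journal of Fourier Analysis and Applications*, 14, 2008.

[6] F. Chaudhry, A. Monod, and K. Yano. Trajectory-restricted optimization conditions and geometry-aware linear convergence. arXiv:2604.17067, 2026.

[7] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proceedings of the American Mathematical Society*, 139, 2011.

[8] G. Garrigos, L. Rosasco, and S. Villa. Thresholding gradient methods in Hilbert spaces: support identification and linear convergence. arXiv:1712.00357, 2017.

[9] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13, 1977.

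[10] E. T. Hale, W. Yin, and Y. Zhang. A fixed-point continuation method for $\ell_1$-regularized minimization with applications to compressed sensing. Rice University CAAM Technical Report TR07-07, 2007. Theorem numbers refer to this report; see also [12].

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

[12] E. T. Hale, W. Yin, and Y. Zhang. Fixed-point continuation for $\ell_1$-minimization: Methodology and convergence. *SIAM Journal on Optimization*, 19, 2008.

[13] J. Liang, J. Fadili, and G. Peyré. Activity identification and local linear convergence of forward-backward-type methods. *SIAM Journal on Optimization*, 27, 2017.

[14] Y. Li and Y. Singer. The well-tempered Lasso. *International Conference on Machine Learning*, 2018.

[15] N. Meinshausen and P. Bühlmann. Stability selection. *Journal of the Royal Statistical Society B*, 72, 2010.

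[16] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[18] J. Nutini, M. Schmidt, and W. Hare. "Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern? *Optimization Letters*, 13, 2019.

[19] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

[20] E. M. Stein and N. J. Weiss. On the convergence of Poisson integrals. *Transactions of the American Mathematical Society*, 140, 1969.

[21] M. Teboulle and Y. Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. *Mathematical Programming*, 201, 2023.

[22] R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7, 2013.

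[23] L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization*, 23, 2013.

[24] Z. Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. Preprint, 2025.
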